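# Saturation of the cost in robust FSO network dimensioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Links of an FSO (Free Space Optics) network lose capacity in bad weather. A known dimensioning model requires all traffic to be carried, after rerouting, whenever at most $K$ full-duplex links lose a fraction $\beta$ of their capacity. In experiments, the optimal cost stops growing long before $K$ reaches the number of links. We ask when this saturation occurs and how fast it sets in, assuming continuous capacities and $0<\beta<1$.

If some optimal nominal design uses every link, we characterize the saturation threshold and show that it does not depend on $\beta$. We then determine the worst-case rate of saturation in terms of the size $b$ of the largest bond (minimal cut). Up to factors depending only on $b$, the worst relative gap to the limiting cost is $\min\{\beta,K^{-1/\lfloor b/2\rfloor}\}$ for $b\ge2$. For symmetric traffic it is $\min\{\beta,K^{-1/(\lfloor b/2\rfloor-1)}\}$ for $b\ge4$, while for $b=1,2,3$ saturation is exact from $K=1,2,6$, respectively. Finally, we prove that the threshold 9 observed for the unit-cost network *polska* holds for every $\beta$ and every positive symmetric traffic matrix.

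**Keywords:** Resilient networks, free space optics, robust optimization, multicommodity flows, metric decomposition, largest bond.

## 1. Introduction

This paper concerns the price of protecting a network against simultaneous partial link failures. Such failures are typical of FSO networks, where fog or rain forces several links to lower their bit-rates. Nace et al. [1] model them by $K$-sets, a form of budgeted uncertainty [2]. Any $K$ links may be degraded, and the traffic is then routed anew (Global Rerouting).

Both studies reported in [1] show a saturation effect. With continuous capacities, the optimal cost $C(K)$ of the 18-link network *polska* is constant from $K=9$ on. For a 21-link metropolitan network, the reported cost is constant from $K=6$ on. The limiting value is the cost $C(E)$ of withstanding the degradation of all $E$ links at once. For every $K\ge1$, it is also the cost of the cheapest design that never reroutes. Hence the *gap* $g(K)=1-C(K)/C(E)$ is exactly the saving due to rerouting, and the *threshold* $K^*=\min\{K:g(K)=0\}$ is the budget at which rerouting stops paying. We ask what determines these two quantities.

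As pointed out in [1], similar effects appear under demand uncertainty [3, 4]. Mattia [5] considers a related question, namely the largest budget that a given solution withstands. Theoretical work on robust design with rerouting has concentrated on computational complexity, see [6, 7] and Section 5 of [1]. We know of no earlier characterization of $K^*$, and of no bound on the decay of $g(K)$ that is independent of the network size.

The closest mathematical work concerns metrics. Decompositions of a graph metric that preserve its shortest paths were studied by Avis [8] and by Lomonosov and Sebő [9], see also [10]. From this theory we take the cut decomposition of a cycle, the comparison of opposite links, and the indecomposability of the metric of $K_{2,3}$. Approximating lengths by metrics with few distinct points underlies contraction-based flow sparsifiers [11, 12]. There the number of terminals is bounded, and Chen and Tan [12] show that bounded size suffices for five terminals but not for six. In our setting every node may be a terminal, lengths may be directed, and links are counted instead of nodes.

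Our main contribution is the classification in Table 1. It assumes continuous capacities and a common failure ratio $0<\beta<1$, and it allows arbitrary positive link costs. The largest bond is the right parameter here, because on a family of topologies the gap tends to zero uniformly if, and only if, the bonds are bounded.

| largest bond at most | arbitrary traffic | symmetric traffic |
|---|---|---|
| $b=1$ | $K^*=1$ | $K^*=1$ |
| $b=2$ | gap $\Theta(\min\{\beta,1/K\})$ | $K^*\le2$ |
| $b=3$ | gap $\Theta(\min\{\beta,1/K\})$ | $K^*\le6$ |
| $b\ge4$ | gap $\Theta(\min\{\beta,K^{-1/\lfloor b/2\rfloor}\})$ | gap $\Theta(\min\{\beta,K^{-1/(\lfloor b/2\rfloor-1)}\})$ |

*Table 1: Worst-case saturation. The implied constants depend only on $b$, and the bounds on $K^*$ are attained.*

Section 2 specifies the problem. Section 3 characterizes the threshold and treats small bonds. Section 4 proves the upper bounds on the gap, and Section 5 constructs networks that match them. Section 6 computes the threshold of *polska*, and Section 7 concludes.

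## 2. Problem specification

### 2.1. Notation

The network is a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $E$ links. Link $e$ has unit capacity cost $\xi(e)>0$ and consists of two opposite arcs $a(e)$ and $a'(e)$. Its capacity $y_e$ is available in each direction. The link containing arc $a$ is denoted by $e(a)$.

Each demand $d$ of a nonempty set $\mathcal D$ requires a volume $h(d)>0$ to be sent from $o(d)$ to $t(d)\ne o(d)$. The set of elementary paths from $o(d)$ to $t(d)$ is $\mathcal P(d)$. The traffic is *symmetric* if any two nodes send each other equal volumes. This case is equivalent to the undirected model of [1].

A *state* is a set $F\subseteq\mathcal E$ of degraded links. For a fixed $\beta\in(0,1)$, we put $\beta(e,F)=\beta$ for $e\in F$ and $\beta(e,F)=0$ otherwise.

A *bond* is a cut whose two sides both induce connected subgraphs. The size of the largest bond does not increase when we pass to a connected minor. A *block* is a maximal 2-connected subgraph or a bridge.

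A *length vector* $\pi$ assigns a non-negative length to every arc. We write $\bar\pi_e=\pi_{a(e)}+\pi_{a'(e)}$. The vector is *$K$-sparse* if $\bar\pi_e>0$ for at most $K$ links, and *symmetric* if opposite arcs have equal lengths. The shortest-path distance is denoted by $\rho_\pi$, and

$$\Phi(\pi)=\sum_{d\in\mathcal D}h(d)\,\rho_\pi(o(d),t(d)).$$

We also write $\rho_\ell$ for the distance under undirected link lengths $\ell$. All random vectors below take finitely many values.

### 2.2. Problem formulation

We consider the linear relaxation of the dimensioning problem of [1], in link-path form.

**Problem P($K$):**

$$
\begin{aligned}
C(K)=\min\ &\textstyle\sum_{e}\xi(e)y_e\\
&\textstyle\sum_{P\in\mathcal P(d)}x^F_{dP}=h(d), && d\in\mathcal D,\ |F|\le K,\\
&\textstyle\sum_{d}\sum_{P\in\mathcal P(d):\,a\in P}x^F_{dP}\le(1-\beta(e(a),F))\,y_{e(a)}, &&\text{all arcs } a,\ |F|\le K,\\
&x,y\ge0 .
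\end{aligned}\tag{1}
$$

Clearly $C(0)\le C(K)\le C(E)=C(0)/(1-\beta)$, so $0\le g(K)\le\beta$.

By the theorem of Iri and of Onaga and Kakusho [13, 14], a vector $y\ge0$ is feasible in state $F$ if, and only if,

$$\sum_e(1-\beta(e,F))\,y_e\bar\pi_e\ge\Phi(\pi)\qquad\text{for all length vectors }\pi.\tag{2}$$

The dual of (1) has one length vector for each state:

$$C(K)=\max\Big\{\sum_{|F|\le K}\Phi(\pi^F):\ \sum_{|F|\le K}(1-\beta(e,F))\,\bar\pi^F_e\le\xi(e),\ e\in\mathcal E\Big\}.\tag{3}$$

Since $\Phi$ is monotone, the case $K=0$ gives a vector $\pi^\circ$ with $\bar\pi^\circ=\xi$ and $\Phi(\pi^\circ)=C(0)$. For symmetric traffic,

$$\Phi(\pi)\le\tfrac12\sum_d h(d)\,\rho_{\bar\pi}(o(d),t(d)),\tag{4}$$

with equality when $\pi$ is symmetric. In that case we can, and do, take $\pi^\circ_a=\xi(e(a))/2$.

## 3. The saturation threshold

### 3.1. Sparse decompositions

All our lower bounds on $C(K)$ come from the following observation.

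**Lemma 1:** If a random $K$-sparse length vector $\pi$ satisfies $\mathbb E\bar\pi\le\Lambda\xi$ and $\mathbb E\Phi(\pi)\ge C(0)$, then $C(K)\ge C(E)/\Lambda$.

*Proof.* Let $y$ be optimal for P($K$). Apply (2) with $F$ equal to the support of $\bar\pi$ and take expectations. This gives $(1-\beta)\Lambda\,C(K)\ge C(0)$. □

Call a non-negative vector $\ell$ of link lengths *compatible* if, for every demand, each $\xi$-shortest path is also $\ell$-shortest.

**Proposition 1:** Suppose that P(0) has an optimal solution with positive capacity on every link. Then $K^*\le K$ if, and only if, there are $K$-sparse length vectors $\pi^1,\dots,\pi^m$ with

$$\sum_j\bar\pi^j=\xi,\qquad\sum_j\Phi(\pi^j)=C(0).\tag{5}$$

For symmetric traffic, this holds if, and only if, $\xi$ is a sum of compatible vectors having at most $K$ nonzero entries each. Both conditions remain sufficient without the assumption on P(0).

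*Proof.* Given (5), apply Lemma 1 to $m\pi^j$ with $j$ uniformly random.

Conversely, let $C(K)=C(E)$, let $(\pi^F)$ be optimal in (3), and let $y^\circ>0$ be optimal for P(0). Inequality (2) for the empty state gives

$$C(0)=(1-\beta)\sum_F\Phi(\pi^F)\le\sum_ey^\circ_e\sum_F(1-\beta)\bar\pi^F_e\le\sum_ey^\circ_e\sum_F(1-\beta(e,F))\bar\pi^F_e\le C(0).$$

All the inequalities are therefore equalities. As $y^\circ>0$, each $\bar\pi^F$ vanishes outside $F$ and all constraints of (3) are tight. So the vectors $(1-\beta)\pi^F$ satisfy (5).

For symmetric traffic, $C(0)=\frac12\sum_dh(d)\rho_\xi(o(d),t(d))$. If $\xi=\sum_j\ell^j$, then $\sum_j\rho_{\ell^j}\le\rho_\xi$. Equality holds for a pair of nodes exactly when each of its $\xi$-shortest paths is shortest for every $\ell^j$. Together with (4), this proves the second equivalence. □

Under the assumption of Proposition 1, the threshold is thus independent of $\beta$. For symmetric traffic it depends on which pairs communicate, but not on the volumes.

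The assumption holds for unit costs and positive symmetric traffic between all pairs. In this setting, opposite links of a chordless 4-cycle have equal lengths in every compatible vector, because both diagonal pairs are joined by two shortest paths along the cycle. For example, the $p\times p$ grid has $K^*=p$. Compatible vectors are constant on each straight cut, and the straight cuts themselves give a decomposition.

### 3.2. Networks with small bonds

**Proposition 2:** If $\mathcal G$ is a tree, then $K^*=1$. For symmetric traffic, $K^*\le2$ if the largest bond has size 2, and $K^*\le6$ if it has size 3. Both bounds are attained.

*Proof.* Each distance in $\mathcal G$ is a sum of distances inside blocks, between nodes that do not depend on the lengths. So the blocks can be decomposed separately, which settles trees.

A 2-connected graph other than a cycle contains a *theta*, that is, three internally disjoint paths between two nodes. A theta has a bond of size 3. Adding an ear to it gives a subdivision of one of four multigraphs: four parallel edges, a triangle with two doubled edges, a 4-cycle with two opposite edges doubled, or $K_4$. Each of these has a bond of size 4. Hence only cycles and thetas need to be considered.

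View link $e$ as an interval of length $\xi(e)$. Call two points inside links *antipodal* if they divide some cycle into two shortest routes between them. No shortest path between nodes passes through two antipodal points, since just after the second point it would be getting closer to the first.

A finite set of points defines link lengths, namely the number of its points on each link. We partition the block, up to finitely many points, into sets that define compatible vectors. Integrating over these sets then expresses $\xi$ as the required finite sum.

A cycle is partitioned into antipodal pairs. Each pair is a cut that shortest paths cross at most once, so its vector is compatible.

Now consider a theta whose paths from $u$ to $v$ have lengths $L_1\le L_2\le L_3$. For $i=2,3$ and $0<s<(L_i-L_1)/2$, pair the points at positions $s$ and $s+(L_i+L_1)/2$ of path $i$. They are antipodal on the cycle formed with path 1, and they form a cut, so the previous argument applies.

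The middle portions of the three paths remain. For $0<t<L_1/2$, take the six points at distance $t$ from the three midpoints. Contracting the components of their complement gives $K_{2,3}$, whose edges are the six points.

Two disjoint edges of this $K_{2,3}$ are antipodal points. Indeed, they lie on different paths $i,j$, on opposite sides of the midpoints. Both routes around the cycle formed by these paths have length $(L_i+L_j)/2$, and a route through the third path is longer by at least $L_1-2t$.

A shortest path therefore maps to a trail of $K_{2,3}$ without two disjoint edges. Such a trail has at most two edges and is a shortest path of $K_{2,3}$. So the six points define a compatible vector.

Finally, take unit costs and traffic between all pairs. Comparing opposite links gives $K^*=2$ for the 4-cycle and $K^*=6$ for $K_{2,3}$. □

## 4. The rate of saturation

Beyond the cases of Proposition 2, no bound on $K^*$ in terms of the largest bond exists, as Section 5 will show. The gap nevertheless decays at a rate independent of the network size.

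**Proposition 3:** Let the largest bond of $\mathcal G$ have size at most $b$, where $b\ge2$. Put $r=\lfloor b/2\rfloor$ in general, or $r=\lfloor b/2\rfloor-1$ if $b\ge4$ and the traffic is symmetric. There is a constant $c(b)$ such that

$$g(K)\le\min\{\beta,\ c(b)K^{-1/r}\}\qquad\text{for all }K\ge1.$$

The proof occupies the rest of this section. We turn $\pi^\circ$ into a random sparse vector without decreasing any expected distance, and then apply Lemma 1. In Sections 4.1–4.3, the graph $\mathcal G$ is 2-connected.

### 4.1. Segments

A *segment* is a connected subgraph formed by a nonempty proper subset of the links, in which only two nodes meet the remaining links. These two nodes are its *terminals*, and its other nodes are *inner*.

By 2-connectivity, the remaining links form a connected graph, and the blocks of the segment form a chain from one terminal to the other. We call these blocks *beads*. Any union of consecutive beads is again a segment.

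The *width* of a segment is the largest size of a bond of the segment that separates its terminals. It equals the largest width of a bead, and it is at most $b$. Segments of width 1 are paths.

The next lemma is in the spirit of Tutte's decomposition into 3-connected components. We use the following theorem of Oporowski, Oxley and Thomas [15]: for every $t\ge3$, each sufficiently large simple 3-connected graph has $K_{3,t}$ or the wheel with $t$ spokes as a minor. Both of these graphs have a bond of size $t$.

**Lemma 2:** There is a constant $M=M(b)$ for which the following hold.

1. Every segment has at most one bead of width greater than $\lfloor b/2\rfloor$.
2. The links of a bead of width $w\ge2$ can be partitioned into at most $M$ segments of width at most $w-1$.
3. A bead of width 2 is a cycle.

*Proof.* Terminal-separating bonds of two different beads together form a bond of $\mathcal G$. Indeed, the nodes between the two bonds induce a connected graph, and the other nodes are connected through the outside of the segment. This proves the first statement.

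Let $B$ be a bead of width $w\ge2$ with terminals $u,v$. Among the partitions of $B$ into at least two segments, choose one with the fewest parts. Replace each part by an edge between its terminals. The resulting multigraph $S$ is 2-connected. The graph $S+uv$, obtained by adding a new edge, is a minor of $\mathcal G$.

Suppose that $S$ has more than two edges. It has no parallel edges, since they could be merged. It has no edge $uv$, since all the other edges could then be merged. In particular, it has at least four nodes.

If two nodes disconnected $S+uv$, some resulting component would contain neither $u$ nor $v$. The edges meeting that component, of which there are at least two, could be merged. Hence $S+uv$ is simple and 3-connected, and [15] bounds its size in terms of $b$.

Next, let $f$ be an edge of $S$. Any two edges of a 2-connected multigraph lie in a common bond. Applied to $f$ and $uv$, this gives a bond of $S$ that contains $f$ and separates $u$ from $v$. It has a second edge, since $f$ is not a bridge. Replace each of its edges by a largest terminal-separating bond of the corresponding part. The result is a bond of $B$ separating $u$ from $v$, so the part represented by $f$ has width at most $w-1$.

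For the last statement, take an $st$-numbering of $B$. This is an ordering of the nodes from $u$ to $v$ in which every other node has an earlier and a later neighbor. Each cut between an initial part of the ordering and the rest is a bond, so it has exactly two links.

Thus $u$ and $v$ have degree 2, and every other node has equally many earlier and later neighbors. A node with two earlier neighbors would separate the earlier nodes from the later ones, which is impossible. Hence all degrees equal 2. □

### 4.2. Changing lengths inside a segment

Distances are concave in the lengths, so an unbiased random change can shorten them on average. The next lemma shows that a small surcharge compensates for this.

Fix an integer $q\ge4$ and a length vector $\pi$. Divide a segment $N$ into consecutive *pieces* $N_1,\dots,N_m$, each a union of consecutive beads. Let $u_{i-1},u_i$ be the terminals of $N_i$, and let $\rho_i$ be the $\pi$-distance inside $N_i$. Define the *span* $A_i$ of a piece, and the total span $L$, by

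$$A_i=\rho_i(u_{i-1},u_i)+\rho_i(u_i,u_{i-1}),\qquad L=\sum_iA_i.$$

Let $\pi'$ be a random length vector with mean $\pi$ that differs from $\pi$ only on certain *active* pieces. Write $\rho'_i$ for the $\pi'$-distance inside $N_i$. We require each active piece to satisfy the following conditions.

- **(a)** $\mathbb E\rho'_i=\rho_i$.
- **(b)** Both distances between its terminals are always unchanged.
- **(c)** For each of its nodes $s$, the differences $\rho_i(s,u_{i-1})-\rho_i(s,u_i)$ and $\rho_i(u_{i-1},s)-\rho_i(u_i,s)$ always change by at most $L/q$.
- **(d)** Either $A_i\le L/q$, or $A_i\le L/4$ and $\pi'$ is always symmetric.

Define $\pi''_a=\pi'_a+(8/q)\bar\pi'_{e(a)}$ on the arcs of $N$, and $\pi''=\pi$ elsewhere. Then $\bar\pi''$ has the same support as $\bar\pi'$, and $\mathbb E\bar\pi''=(1+16/q)\bar\pi$ on $N$.

**Lemma 3:** Under (a)–(d), $\mathbb E\rho_{\pi''}(s,s')\ge\rho_\pi(s,s')$ for all nodes $s,s'$ of $\mathcal G$.

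*Proof.* We distinguish three cases.

*Case 1: neither node is an inner node of an active piece.* An elementary path from $s$ to $s'$ crosses every active piece it uses from terminal to terminal. By (b), its $\pi'$-length is at least $\rho_\pi(s,s')$.

*Case 2: both nodes belong to one active piece $N_i$.* A path that joins the terminals of $N_i$ outside $N_i$ crosses all the other pieces. Its $\bar\pi'$-length inside $N$ is therefore at least $L-A_i\ge3L/4$. Its $\pi''$-length is at least $6L/q$, and it is at least $3L/8$ when $\pi'$ is symmetric.

By (d), this length is at least $A_i$, so leaving $N_i$ gains nothing. Thus

$$\rho_{\pi''}(s,s')\ge\rho'_i(s,s')\qquad\text{for }s,s'\in N_i,\tag{6}$$

and (a) completes this case.

*Case 3: all remaining pairs.* Let $P$ be an elementary path from $s$ to $s'$. If $s$ is an inner node of an active piece $N_i$, let $p$ be the last node of $P$ in $N_i$. Otherwise put $p=s$. If $s'$ is an inner node of an active piece $N_j$, let $p'$ be the first node of $P$ in $N_j$ from $p$ on. Otherwise put $p'=s'$. At least one of $N_i,N_j$ is defined, and terms referring to an undefined piece are omitted below.

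Call $\tau=(p,p')$ the *type* of $P$, and let $Q$ be the portion of $P$ from $p$ to $p'$. This portion uses no link of $N_i$ or $N_j$. There are only two types. This is clear if just one of the pieces is defined. If both are defined and, say, $i<j$, the types are $(u_i,u_{j-1})$ and $(u_{i-1},u_j)$.

Apply (6) to the two end portions of $P$, and Case 1 to $Q$. This gives

$$\pi''(P)\ge\rho_\pi(s,s')+X_\tau+\frac8q\,\bar\pi'(Q\cap N),\tag{7}$$

where $X_\tau=(\rho'_i-\rho_i)(s,p)+(\rho'_j-\rho_j)(p',s')$. Number the types 1 and 2. Condition (a) gives $\mathbb EX_1=\mathbb EX_2=0$, and (c) gives $|X_1-X_2|\le2L/q$.

Take middle portions $Q_1,Q_2$ of the two types, and measure each under an arbitrary outcome of $\pi'$. Together with $N_j$, they join the terminals of $N_i$ outside $N_i$. So their union crosses each of the other pieces. An inactive piece has the same lengths in both outcomes. An active piece is crossed entirely by one of the two paths, and (b) applies to it. Hence the two values of $\bar\pi'(Q\cap N)$ sum to at least $L-A_i-A_j\ge L/2$.

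It follows that one fixed type, say type 2, satisfies $\bar\pi'(Q\cap N)\ge L/4$ for all paths and all outcomes. For this type, the last term of (7) is at least $2L/q\ge X_1-X_2$. Therefore $\rho_{\pi''}(s,s')\ge\rho_\pi(s,s')+X_1$ always holds, and taking expectations finishes the proof. □

### 4.3. Two sampling operations

Both operations below end with the passage from $\pi'$ to $\pi''$. Both keep symmetric vectors symmetric.

**Operation 1: retaining at most $6q$ beads of a segment.**

Divide the segment into as few pieces as possible, each being a single bead or having span at most $L/q$. Any two consecutive pieces have total span greater than $L/q$, so there are at most $2q$ pieces. The active pieces are those with more than one bead.

Consider an active piece with $n$ beads. Let $\alpha_j$ and $\alpha'_j$ be the forward and backward distances across bead $j$. The all-ones vector lies in the polytope

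$$\Big\{\mu\ge0:\ \sum_j\mu_j=n,\quad\sum_j\alpha_j\mu_j=\sum_j\alpha_j,\quad\sum_j\alpha'_j\mu_j=\sum_j\alpha'_j\Big\}.$$

It is therefore the mean of a random vertex $\mu$, and every vertex has at most three nonzero entries. Multiply all lengths in bead $j$ by $\mu_j$.

Distances inside the piece are linear in $\mu$, which gives (a). The equations give (b). By the triangle inequality and (b), each difference in (c) stays in a fixed interval of length $A_i\le L/q$. This gives (c), and (d) is immediate. Afterwards, at most $6q$ beads have nonzero lengths.

**Operation 2: sampling the cycles of a segment of width at most 2, for symmetric $\pi$.**

This operation is applied directly after Operation 1. Take the beads as pieces. The active pieces are the retained cycles of span at most $L/4$.

View an active cycle as a circle of circumference $2\lambda$, using the arc lengths. Place its terminals at positions $0$ and $\alpha=A_i/2\le\lambda$. For $0<t<\lambda$, let the symmetric vector $\chi^t$ count the points $t$ and $t+\lambda$ on each link. On this cycle, $\pi=\int_0^\lambda\chi^t\,dt$.

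Put $n_i=\lceil qA_i/L\rceil$ if $A_i>0$, and $n_i=1$ otherwise. With $U$ uniform in $(0,1)$, set

$$\pi'=\frac{\alpha}{n_i}\sum_{j=0}^{n_i-1}\chi^{(j+U)\alpha/n_i}+(\lambda-\alpha)\,\chi^{\alpha+(\lambda-\alpha)U}.$$

This vector has mean $\pi$. A $\pi$-shortest path in the cycle crosses each antipodal cut at most once. Hence the new distance between two nodes is the total weight of the sampled cuts that separate them. This gives (a). It also gives (b), because exactly the cuts with $t<\alpha$ separate the terminals.

Only those cuts contribute to the differences in (c). Among them, the cuts separating a given node from position 0 correspond to an interval of values of $t$. The sampled weight of this interval differs from its length by at most $\alpha/n_i$. So the differences change by at most $2\alpha/n_i\le L/q$, which is (c). Condition (d) holds by the choice of the active pieces.

An active cycle keeps at most $2n_i+2$ links. The active cycles and the retained single links together keep at most $2q+4\cdot6q=26q$ links.

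### 4.4. Proof of Proposition 3

Put $k=\lfloor b/2\rfloor$, and first let $\mathcal G$ be 2-connected. We recursively process a segment of width at most $w$ so that at most $T(w)$ of its links keep nonzero length.

- For $w=1$, apply Operation 1. This gives $T(1)=6q$.
- For $2\le w\le k$, apply Operation 1. Partition each retained bead other than a single link as in Lemma 2, and process the parts. This gives $T(w)=6qM\,T(w-1)$.
- For $w>k$, at most one bead has width greater than $k$. If there is none, use the procedure for width $k$. Otherwise, use that procedure on the segments before and after this bead, then partition the bead and process its parts. This gives $T(w)=2T(k)+M\,T(w-1)$.

Thus $T(b)=O_b(q^k)$.

For symmetric traffic and $k\ge2$, we treat width 2 differently. Apply Operations 1 and 2. At most three cycles had span greater than $L/4$ in Operation 2. Each of them consists of two paths, to which we apply Operation 1. Hence $T(2)=26q+36q=62q$, and now $T(b)=O_b(q^{k-1})$.

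Start from $\pi^\circ$ and process the segment obtained by deleting one link of $\mathcal G$. The result is $c'q^r$-sparse for some $c'=c'(b)\ge1$. By Lemma 3, applied conditionally at each operation, no expected distance decreases. Each link takes part in at most $k+1$ operations, so the final vector $\pi$ satisfies

$$\mathbb E\bar\pi\le(1+16/q)^{k+1}\xi.$$

For a general connected graph, process every 2-connected block in this way and leave the bridges unchanged. Then select one block uniformly at random, multiply its lengths by the number of blocks, and set all other lengths to zero. Distances add over blocks, so this selection changes no expected length or distance.

By Lemma 1,

$$g(K)\le1-(1+16/q)^{-(k+1)}\le\frac{16(k+1)}q\qquad\text{whenever }K\ge c'q^r.$$

Take $q=\lfloor(K/c')^{1/r}\rfloor$. If this number is less than 4, then $K$ is bounded in terms of $b$, and the inequality $g(K)\le\beta$ suffices. □

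**Corollary 1:** For fixed $b$ and $\varepsilon>0$, problem (1) on networks whose largest bond has size at most $b$ can be approximated within a factor $1+\varepsilon$ in polynomial time, with $K$ and $\beta$ part of the input.

*Proof.* If $K$ exceeds a constant depending on $b$ and $\varepsilon$, solve P(0) and divide its capacities by $1-\beta$. By Proposition 3, the cost is within the required factor. Otherwise there are polynomially many states, and (1) can be solved exactly in node-arc form. □

## 5. Networks that saturate slowly

### 5.1. Two building blocks

For $n\ge2$ we construct two unit-cost networks, each with between $2n+1$ and $6n$ links. In both, every listed demand has two prescribed routes and is split equally between them. The resulting load is at most $3n$ on every arc. We then add one-hop demands, routed directly, that raise every arc load to exactly $3n$.

For such a network $H$, let $\Phi_H$ be the function $\Phi$ of its demands, and define the *slack*

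$$\sigma_H(\pi)=3n\sum_{e\in H}\bar\pi_e-\Phi_H(\pi).$$

The first term is the total $\pi$-length of the prescribed flow. If the two routes of a listed demand $d$ differ in length by $\Delta_d$, then

$$\sigma_H(\pi)\ge\tfrac12\sum_dh(d)|\Delta_d|.\tag{8}$$

This remains true when distances are measured in a larger network containing $H$.

Each of the two networks has a *root link* $e_0$. We show that for every $\pi$ there is a number $z_H$ with

$$\sum_{e\in H}|\bar\pi_e-z_H|\le4\sigma_H(\pi),\qquad n\,|\bar\pi_{e_0}-z_H|\le4\sigma_H(\pi).\tag{9}$$

We also give a vector $\pi^\circ$, with $\bar\pi^\circ\equiv1$ and all arc lengths in $[1/3,2/3]$, under which all prescribed routes are shortest.

**The ring.** The nodes are the residues modulo $2n+1$, and link $i$ joins $i$ to $i+1$. The root is link 0. Each node $i$ sends a demand to $i+n$, using both ways around the ring. The volume is $n$ for $i=1$ and $i=n+1$, and 1 otherwise. The arc loads are below $2n$.

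Let $\pi^\circ$ equal $(n+1)/(2n+1)$ on forward arcs and $n/(2n+1)$ on backward arcs. Then the two routes of each demand have equal length.

For an arbitrary $\pi$, let $W$ be the total length of the backward arcs. The route difference for the demand from $i$ is

$$\Delta(i)=\bar\pi_i+\dots+\bar\pi_{i+n-1}-W.$$

With $z_H=\sum_e\bar\pi_e-2W$, we obtain

$$\bar\pi_{i-1}-z_H=-\Delta(i)-\Delta(i+n).$$

Now (9) follows from (8).

**The four-strand network.** Take nodes $u,v,v'$ and a link $vv'$. Join $u$ to $v$ by two paths $R_1,R_4$ of $n$ links each. Join $u$ to $v'$ by two paths $R_2,R_3$ of $n+1$ links each. We call these four paths *strands*.

Let $R_j(i)$ be the node reached after $i$ links of $R_j$, starting from $u$. Let $f_j(i)$ be the $\bar\pi$-length of these $i$ links minus that of the rest of $R_j$. Put $z_H=\bar\pi_{vv'}$.

Each pair in Table 2 exchanges traffic in both directions. The volume in each direction is $n$ when $i=1$, and 1 otherwise. Volumes of repeated pairs are added.

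| pair | range | route difference under $\bar\pi$ |
|---|---|---|
| $R_1(i),\ R_2(n+1-i)$ | $0\le i\le n$ | $\Delta_1(i)=f_1(i)+f_2(n+1-i)-z_H$ |
| $R_2(n+1-i),\ R_3(i)$ | $0\le i\le n+1$ | $\Delta_2(i)=f_2(n+1-i)+f_3(i)$ |
| $R_3(i),\ R_4(n+1-i)$ | $1\le i\le n+1$ | $\Delta_3(i)=f_3(i)+f_4(n+1-i)-z_H$ |
| $R_4(n+1-i),\ R_1(i-1)$ | $1\le i\le n+1$ | $\Delta_4(i)=f_4(n+1-i)+f_1(i-1)$ |

*Table 2: Demands of the four-strand network.*

The routes of a pair are the two halves of the cycle formed by its two strands, together with $vv'$ in rows 1 and 3. Both halves are shortest paths for $\pi^\circ\equiv1/2$.

Each row has total volume at most $2n+1$, and each link lies on the cycles of two rows. So the arc loads are at most $3n$. The traffic, including the one-hop demands, is symmetric.

List the $4n+5$ differences in the order

$$\Delta_2(n+1),\Delta_3(n+1),\Delta_4(n+1),\Delta_1(n),\Delta_2(n),\dots,\Delta_4(1),\Delta_1(0),\Delta_2(0).$$

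The alternating sum of any four consecutive terms telescopes to $\pm2(\bar\pi_e-z_H)$ for a strand link $e$. Each of the $4n+2$ strand links occurs once. For example, if $e$ is the $i$-th link of $R_1$, then

$$\Delta_1(i)-\Delta_2(i)+\Delta_3(i)-\Delta_4(i)=f_1(i)-f_1(i-1)-2z_H=2(\bar\pi_e-z_H).$$

Each listed difference is the sum of the differences of two opposite demands, and it appears in at most four of these sums. Hence (8) gives (9) when the root is the first link of $R_1$. It also gives (9) when the root is $vv'$, for which the second inequality is trivial.

**Proposition 4:** For every $n\ge2$, both networks have $K^*=E$. Thus the threshold is unbounded for largest bond 2, and for symmetric traffic it is unbounded for largest bond 4.

*Proof.* Since $\sigma_H(\pi^\circ)=0$, the capacities $3n$ are optimal for P(0). In a decomposition (5), the slacks are non-negative and sum to zero. By (9), each $\bar\pi^j$ is therefore constant, so a nonzero summand uses all $E$ links.

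All bonds of a ring have two links. A bond of the four-strand network either consists of two links of one strand, or has at most four links, no two of which are on the same strand. □

### 5.2. Matching the exponent

We now nest the building blocks. Recursive substitution of this kind is a common device, used for example in [7]. Here it must be arranged so that each level increases the largest bond by only two.

**Proposition 5:** For all integers $r,K\ge1$ and all $\beta\in(0,1)$, there is a unit-cost network with largest bond at most $2r$ for which

$$g(K)\ge\frac{\min\{\beta,K^{-1/r}\}}{4800\,r^2}.$$

The same bound holds for some unit-cost network with symmetric traffic and largest bond at most $2r+2$.

*Proof.* Put $n=\lceil K^{1/r}\rceil+1$. Arrange copies of one building block in a rooted tree with levels $0,\dots,r-1$, in which each non-leaf copy has $n-1$ children. Identify the root links of the children with distinct non-root links of the parent, as follows.

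- For rings, make the forward directions agree.
- For four-strand networks, the root of a leaf is $vv'$, and the root of every other copy is the first link of $R_1$. Attach the children to the other $n-1$ links of $R_1$.

Multiply the demands of a copy $H$ at level $j$ by $\omega_H=(n-1)^{-j}$. The weights of each level sum to 1.

*Bonds.* Consider a subtree with $j$ levels. Let $b_j$ be the size of its largest bond, and let $w_j$ be the largest size of a bond containing its root link. When two graphs are glued along a link, a bond of the union restricts to a bond or to the empty set in each. It meets both graphs only if it contains the common link.

For rings, $w_1=b_1=2$, and

$$w_j\le w_{j-1}+1,\qquad b_j\le\max\{b_{j-1},\,2w_{j-1}\}.$$

Thus $w_j\le j+1$ and $b_j\le2j$. For four-strand networks, $w_1=3$ and $b_1=4$. The description of bonds in the proof of Proposition 4 gives

$$w_j\le\max\{w_{j-1}+1,\,4\},\qquad b_j\le\max\{b_{j-1},\,2w_{j-1},\,w_{j-1}+3\}.$$

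Thus $w_j\le j+2$ and $b_j\le2j+2$.

*Nominal cost.* Put $\omega_e=\sum_{H\ni e}\omega_H$ and $y^\circ_e=3n\omega_e$. The prescribed flows fit into $y^\circ$, and the vectors $\pi^\circ$ of the copies agree on common links.

A path that leaves a copy and returns to it does so through the two ends of one link, and it uses at least two arcs outside. As all arc lengths lie in $[1/3,2/3]$, this is no shortcut. So the prescribed routes remain $\pi^\circ$-shortest, and $C(0)=\sum_ey^\circ_e$.

*Small slack forces nearly constant lengths.* Fix any $\pi$ and write

$$\sigma=\sum_H\omega_H\sigma_H(\pi)=\sum_ey^\circ_e\bar\pi_e-\Phi(\pi).$$

Let $z$ be the number $z_H$ of the top copy. If $H'$ is a child of $H$ attached at link $e$, then (9) gives

$$n|z_{H'}-z_H|\le4\sigma_{H'}+n|\bar\pi_e-z_H|.$$

Sum over the children of $H$, using (9) again and $n/(n-1)\le2$:

$$\sum_{H'}\omega_{H'}\,n|z_{H'}-z_H|\le4\sum_{H'}\omega_{H'}\sigma_{H'}+8\omega_H\sigma_H.$$

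By the triangle inequality along the tree, the sum of $\omega_H\,n|z_H-z|$ over any one level is at most $12\sigma$. Consequently,

$$\sum_e\omega_e|\bar\pi_e-z|\le\sum_H\omega_H\big(4\sigma_H+6n|z_H-z|\big)\le76r\sigma.\tag{10}$$

*A cheaper robust design.* Let $|F|\le K\le(n-1)^r$. The non-root links of the leaves have weight $(n-1)^{1-r}$ each, and total weight at least $2n$. Hence the links outside $F$ have total weight at least $n$, and (10) gives

$$n|z|\le\sum_{e\notin F}\omega_e\bar\pi_e+76r\sigma.$$

All links together have weight at most $6nr$, so (10) also gives $\sum_e\omega_e\bar\pi_e\le6nr|z|+76r\sigma$. Combining the two bounds and multiplying by $3n$, we obtain

$$\sum_ey^\circ_e\bar\pi_e\le6r\sum_{e\notin F}y^\circ_e\bar\pi_e+1600r^2n\,\sigma.\tag{11}$$

Put $\delta=\min\{\beta/(12r),\,1/(1600r^2n)\}$ and $y=(1-\delta)y^\circ/(1-\beta)$. For this $y$, the left-hand side of (2) equals

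$$(1-\delta)\sum_ey^\circ_e\bar\pi_e+\frac{(1-\delta)\beta}{1-\beta}\sum_{e\notin F}y^\circ_e\bar\pi_e.$$

The second coefficient is at least $\beta/2\ge6r\delta$. By (11), the whole expression is at least $\sum_ey^\circ_e\bar\pi_e-\sigma=\Phi(\pi)$.

Thus $y$ is feasible for P($K$), and $g(K)\ge\delta$. The claim follows from $n\le3K^{1/r}$. □

Propositions 2, 3 and 5 establish Table 1. It remains to see that a bound on the bonds cannot be dispensed with.

**Corollary 2:** Fix $\beta\in(0,1)$ and a family of connected graphs. The supremum of $g(K)$ over all networks on these graphs tends to zero as $K\to\infty$ if, and only if, the bonds of the family have bounded size. Otherwise the supremum equals $\beta$ for every $K$, even for symmetric traffic.

*Proof.* Sufficiency is Proposition 3. Conversely, take a bond of size $b>K$. Give its links cost 1 and all other links cost $\eta>0$. Let two nodes on opposite sides exchange one unit of traffic in each direction. Then $C(E)\ge1/(1-\beta)$.

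Install capacity $1/(b-\beta K)$ on each link of the bond and $1/(1-\beta)$ elsewhere. Since both sides are connected, this design is feasible. As $\eta\to0$, its cost tends to $1/(1-\beta K/b)$, which tends to 1 as $b\to\infty$. □

## 6. Study of the network *polska*

We return to the experiment that motivated the paper. The network *polska* [16] has 12 nodes, which we denote by the first two letters of the city names. Its 18 links are

> Gd–Wa, Gd–Ko, Gd–Bi, By–Ko, By–Po, By–Wa, Ko–Sz, Ka–Kr, Ka–Lo, Ka–Wr, Kr–Rz, Kr–Wa, Bi–Rz, Bi–Wa, Lo–Wa, Lo–Wr, Po–Sz, Po–Wr.

The computation in [1] uses unit costs, one symmetric traffic matrix, and $\beta=0.25$.

**Proposition 6:** For *polska* with unit costs, $K^*=9$ for every $\beta\in(0,1)$ and all symmetric traffic that is positive between all pairs of nodes.

*Proof.* For the upper bound, consider the eight partitions of the nodes in Table 3. Let $\ell^j$ be the indicator vector of the links that join different parts of partition $j$. Every link occurs in exactly two of these vectors, so $\xi=\frac12\sum_j\ell^j$.

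Contracting the parts gives a single edge in the first seven rows and $K_{2,3}$ in the last, if parallel edges are ignored. The last column sums the distances in the contracted graph over all 66 node pairs. It is a lower bound on the corresponding sum of $\rho_{\ell^j}$.

| partition | links | sum of distances |
|---|---|---|
| {Gd, Ko, Sz, Bi, Rz}, rest | 5 | 35 |
| {Gd, Ko, Sz}, rest | 4 | 27 |
| {Bi, Rz}, rest | 3 | 20 |
| {Ka, Kr, Rz}, rest | 4 | 27 |
| {Ko, By, Sz, Po}, rest | 3 | 32 |
| {Ko, By, Sz, Po, Wr}, rest | 4 | 35 |
| {Sz, Po, Wr, Lo, Ka}, rest | 4 | 35 |
| {Gd, Wa, By, Ko, Bi}, {Ka, Wr}, {Po, Sz}, {Lo}, {Kr, Rz} | 9 | 71 |

*Table 3: A decomposition for polska.*

In *polska*, the numbers of pairs at distance $1,2,3,4$ are $18,25,19,4$. The distances sum to 141, which is half the total 282 of the last column. So the inequality $\frac12\sum_j\rho_{\ell^j}\le\rho_\xi$ is tight for every pair. All $\ell^j$ are therefore compatible, and $K^*\le9$.

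For the lower bound, let $\ell$ be any compatible vector. Comparing opposite links of chordless 4-cycles, we may write

$$
\begin{aligned}
&\lambda_1=\ell(\text{By–Wa}),\qquad\lambda_2=\ell(\text{Ko–Sz})=\ell(\text{By–Po}),\qquad\lambda_3=\ell(\text{Lo–Wa})=\ell(\text{Ka–Kr}),\\
&\lambda_4=\ell(\text{Ka–Lo})=\ell(\text{Kr–Wa})=\ell(\text{Bi–Rz}),\\
&\lambda_5=\ell(\text{Ka–Wr}),\qquad\lambda_6=\ell(\text{Lo–Wr}),\qquad\lambda_7=\ell(\text{Po–Wr}).
\end{aligned}
$$

The pairs (By, Ka) and (Po, Kr) have shortest paths through Wa as well as through Wr. Thus

$$\lambda_1+\lambda_3+\lambda_4=\lambda_2+\lambda_7+\lambda_5,\qquad\lambda_2+\lambda_1+\lambda_4=\lambda_7+\lambda_5+\lambda_3.$$

It follows that $\lambda_2=\lambda_3$, and that

$$\psi(\ell):=\lambda_6+\lambda_7-\lambda_1=\lambda_6+\lambda_4-\lambda_5.$$

Comparing four shortest paths with alternative routes gives the following bounds.

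- Lo–Wr–Po against Lo–Wa–By–Po gives $\psi\le2\lambda_2$.
- Lo–Wr against Lo–Ka–Wr gives $\psi\le2\lambda_4$.
- Lo–Ka against Lo–Wr–Ka gives $\psi\le2\lambda_6$.
- Wa–Lo–Wr against Wa–By–Po–Wr gives $\psi\le2\lambda_7$.

The function $\psi$ is linear and $\psi(\xi)=1$. So every decomposition of $\xi$ into compatible vectors has a summand with $\psi>0$. In this summand, $\lambda_2,\lambda_3,\lambda_4,\lambda_6,\lambda_7$ are all positive, and they account for $2+2+3+1+1=9$ links. Proposition 1 gives $K^*\ge9$. □

These nine links are exactly those of the last row of Table 3. The threshold observed in [1] is therefore caused by a single $K_{2,3}$ metric, while the cuts in the decomposition use at most five links each.

## 7. Concluding remarks and future work

For continuous capacities and a common failure ratio, we have explained saturation through sparse decompositions of a nominal dual solution. The explanation is exact whenever an optimal nominal design uses every link. In the worst case over costs and traffic, the largest bond decides whether the gap vanishes uniformly, and it fixes the exponent of the decay. On full-duplex links, symmetry of the traffic matters as well. A ring saturates by $K=2$ under symmetric traffic, but under asymmetric traffic it may not saturate before $K=E$.

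The constants in Proposition 3 are large, so for an individual network of moderate size Proposition 1 is the more useful tool. The following extensions are not covered by our results.

- Modular capacities, for which [1] reports even earlier saturation.
- Several failure ratios, each with its own budget, as proposed in Section 6.3 of [1].
- Protection mechanisms more restrictive than Global Rerouting, such as Flow Thinning.
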